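# Exact Free Energies for Entropic Auto-Encoding via Cluster Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic autoencoders replace the explicit prior of a variational autoencoder by the entropy of a Gibbs ensemble of encoders. The free-energy formula behind them assumes finite parameter volumes and small loss fluctuations, and it leaves the entropy unevaluated. Here, we remove both assumptions and evaluate the entropy for ReLU encoders of finite width and depth, with parameters confined to $[-R,R]$ and $R\to\infty$. With $H$ hidden layers and $n_z\ge2$ latent dimensions, the fraction of encoders near a latent configuration with $K$ distinct codes is at most $R^{-n_z-\kappa(K)+o(1)}$, where $\kappa(1)=0$, $\kappa(2)=2$, and $\kappa(K)=2+\min(K,H)$ otherwise. These exponents are attained when $H\ge3$ and the layers are wide enough. As a result, when the temperature $T$ is scaled so that $T\log R$ converges, the optimal decoder free energy is exactly a penalized $K$-means objective, with an explicit collapse threshold. At fixed temperature the codes collapse, and the probability that they depend on the input has exact order $R^{-2}$. We also obtain closed forms for every latent configuration in two cases: one hidden layer on affinely independent data, and wide deep encoders without biases.

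## 1 Introduction

Autoencoders [4] learn a low-dimensional description of data by reconstructing it. Variational autoencoders [5] make this description probabilistic by prescribing a latent prior. They are prone to posterior collapse, in which the latent code stops depending on the input [6].

Aliahmadi, Babayan and van Anders [1] proposed to let the parametrization supply the prior. Their entropic autoencoder (EAE) samples encoders from a Gibbs measure whose only energy is the reconstruction loss. Their main theoretical result writes the free energy of a collective variable as approximately the mean loss minus temperature times entropy, where the entropy is a log-volume in encoder space.

This result does not say which representations have large volume, so it cannot decide whether entropy favors informative codes or collapsed ones. Moreover, for ReLU encoders the partition function is infinite. Portilheiro et al. [3] recently showed that the divergence matters: in homogeneous ReLU networks, the Gibbs measure concentrates on the zero function as regularization is removed at fixed temperature.

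We compare the rates at which the volumes of different latent configurations diverge. For deep ReLU encoders, the best possible rate is determined by the number of distinct codes. This lets us minimize the EAE objective exactly.

**Contributions.** We prove the following.

- We replace the approximation of [1] by an exact limiting formula for all semialgebraic encoders and collective variables (Proposition 1). It needs no assumption on volumes or fluctuations.
- Our main result bounds the entropy of a deep ReLU encoder with biases by an explicit function of the number of distinct codes (Theorem 1). For wide encoders with at least three hidden layers, the bound is attained for every partition of the data. Decoder free-energy minimization is therefore penalized $K$-means (Corollary 1).
- We show that ReLU encoders collapse at every fixed temperature, and we find the sharp rate and the limiting latent law (Theorem 2).
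- We compute the entropy exponent of every latent configuration for two further architectures (Theorems 3 and 4). The second gives the exact threshold for the collapse found in [3].

## 2 Background and Related Work

**Notation.** The data are $N\ge2$ distinct points $y_n\in\mathbb R^{n_y}$, and the latent dimension is $n_z\ge2$. A *ReLU encoder* with $H\ge1$ fully connected hidden layers is

$$
h^0_n=y_n,\qquad h^l_n=\sigma(W^lh^{l-1}_n+b^l)\quad(1\le l\le H),\qquad z_n=Vh^H_n+b, \tag{1}
$$

where $\sigma(t)=\max(t,0)$. Its parameters form a vector $\phi\in\mathbb R^{n_\phi}$, and $\mathbf z(\phi)=(z_1,\dots,z_N)$ is its *latent configuration*. For a configuration $\mathbf u=(u_1,\dots,u_N)$, let $K(\mathbf u)$ be the number of distinct $u_n$. We call $\mathbf u$ *collinear* if all $u_n$ lie on one affine line.

For a decoder $D$, the reconstruction loss is $\mathcal L(\mathbf z)=\sum_n\ell(y_n,D(z_n))$. All decoders are assumed *admissible*: $\mathcal L$ is continuous and nonnegative, and $\mathcal L(\mathbf u)\ge a|\mathbf u|^a-1/a$ for some $a>0$. The positive constants $c,C$ never depend on the cutoff $R$ introduced below.

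**From encoder ensembles to free energies.** An EAE weights $\phi$ by $e^{-\mathcal L/T}d\phi$. For a collective variable $\theta(\phi)$, let $S(\theta)$ be the log-volume of a level set and $\langle\cdot\rangle_\theta$ the average over it. Building on [2], Proposition 1 and Corollary 1 of [1] state that

$$
F(\theta)=-T\log\langle e^{-\mathcal L/T}\rangle_\theta-TS(\theta)\approx\langle\mathcal L\rangle_\theta-TS(\theta). \tag{2}
$$

The equality needs level sets of finite volume. The first-cumulant approximation needs the loss to be nearly constant on them. The decoder is trained to minimize $-T$ times the log-partition function.

**Infinite volumes and collapse.** Rescaling symmetries give the unregularized Gibbs measure of a ReLU network infinite mass [3, 7]. The closest work to ours is [3], which adds a Gaussian regularizer and removes it at fixed temperature. It derives renormalized entropies on regular strata of diagonal, linear and homogeneous networks, and observes that the fastest-growing stratum dominates. Its Theorem 2 proves concentration on the zero function, called *heat death*.

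That theorem gives no rate. It assumes a homogeneous parametrization in which the zero function has positive mass, and the encoder (1) has neither property. We allow biases and compute the growth exponents of the competing configurations. The general preference of diffuse priors for simple models is the Lindley–Bartlett effect [8, 9].

**Volume exponents and clustering.** Volume exponents govern free energies in singular learning theory [10], where the prior is fixed and the sample size grows. They are known exactly for reduced-rank regression [11]. Nagayasu and Watanabe [12] give upper bounds for deep ReLU networks, and we use their device of switching off units with negative weights. Exact finite-width priors at a single input appear in [13, 14].

Power-logarithmic asymptotics of semialgebraic volumes are known [15], and passing from volumes to free energies is Varadhan's argument [16]. Proposition 1 applies these ideas. The evaluation of the exponents is, to our knowledge, new.

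Thermal transitions in clustering go back to [17]. Kulis and Jordan [18] derive penalized $K$-means from an explicit Dirichlet process prior, with a joint scaling of prior and temperature analogous to ours. In our setting the penalty comes from parameter volume alone.

## 3 Exact Free Energies

**Overview.** We confine the ensemble to a large cube and define entropy at leading order (Section 3.1). We then evaluate it (Section 3.2) and minimize over decoders (Section 3.3). Formal statements and proofs are in Appendix A.

### 3.1 Confined encoder ensemble and entropy exponent

Let $\mathbb P_R$ be the uniform probability measure on $[-R,R]^{n_\phi}$, with expectation $\mathbb E_R$. The confined Gibbs measure is $p_{T,R}\propto e^{-\mathcal L/T}\mathbb P_R$. The free energy of a set $B$ of collective-variable values is

$$
F_{T,R}(B)=-T\log\mathbb E_R\big[e^{-\mathcal L(\mathbf z)/T};\ \theta\in B\big]. \tag{3}
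$$

Normalizing the volume only adds a term independent of $B$ and of the decoder. The decoder free energy is (3) with no restriction on $\theta$.

Define the *entropy exponent*

$$
\lambda(\mathbf u)=\lim_{\delta\to0}\ \lim_{R\to\infty}\frac{-\log\mathbb P_R(|\mathbf z-\mathbf u|<\delta)}{\log R}. \tag{4}
$$

The entropy near $\mathbf u$ is thus $-\lambda(\mathbf u)\log R$ at leading order. Define $\lambda(\theta,\mathbf u)$ in the same way from the pair $(\theta(\phi),\mathbf z(\phi))$. A Gaussian cutoff of standard deviation $R$ gives the same exponents.

When the encoder and $\theta$ are semialgebraic, Proposition 1 shows that these limits exist and take finitely many values. As $R\to\infty$ with $T\log R\to\tau\in(0,\infty)$, the free-energy landscape is

$$
f_\tau(\theta)=\min_{\mathbf u}\{\mathcal L(\mathbf u)+\tau\lambda(\theta,\mathbf u)\}. \tag{5}
$$

For $\theta=\mathbf z$ this is $\mathcal L+\tau\lambda$, an exact form of (2). For coarser variables the minimum cannot be replaced by an average. Already for $\theta=z_1$, the approximation in (2) diverges while the free energy stays bounded (Appendix A.4).

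### 3.2 Entropic bias toward few distinct codes

Set

$$
\kappa(1)=0,\qquad \kappa(2)=2,\qquad \kappa(K)=2+\min(K,H)\quad(K\ge3).
$$

Theorem 1 states that, for every ReLU encoder, dataset and configuration,

$$
\lambda(\mathbf u)\ \ge\ n_z+\kappa\big(K(\mathbf u)\big). \tag{6}
$$

Equality holds for every collinear $\mathbf u$ if $H\ge3$, the first hidden layer has width at least $N$, and the others have width at least $H$. In that case, for each partition of the data into $K$ classes, the least exponent of a configuration inducing it is exactly $n_z+\kappa(K)$.

The mechanism is as follows. An input that activates no unit in some layer is forgotten there, and its code is built from later parameters only. The later this happens, the less tuning is needed to keep the code bounded. But inputs forgotten at the same layer receive the same code. Additional codes therefore force the encoder to reach further back, until the depth is exhausted.

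For two architectures we determine $\lambda$ everywhere. With one hidden layer of width at least $n_z^2$ and affinely independent data, Theorem 3 gives

$$
\lambda(\mathbf u)=n_z+2\min_{\emptyset\ne I\subseteq\{1,\dots,N\}}\big\{N-|I|+n_z\dim\mathbf u_I\big\}, \tag{7}
$$

where $\dim\mathbf u_I$ is the dimension of the affine span of $\{u_n:n\in I\}$. This prior favors low-dimensional configurations with few outliers.

For encoders without biases, let $\rho(\mathbf u)$ be the number of rays from the origin occupied by the nonzero codes. If $H\ge5$, all widths are at least $N$, and the data are pairwise linearly independent, Theorem 4 gives

$$
\lambda(\mathbf u)=(H+1)\min\{\rho(\mathbf u),3\}. \tag{8}
$$

### 3.3 Decoder selection as penalized $K$-means

Take $\ell(y,\hat y)=\frac12|y-\hat y|^2$, and let

$$
J_K=\min_{\mu_1,\dots,\mu_K}\frac12\sum_n\min_a|y_n-\mu_a|^2
$$

be the optimal $K$-means cost. The limiting decoder free energy is $f_{\rm dec}(D)=\min_{\mathbf u}\{\mathcal L(\mathbf u)+\tau\lambda(\mathbf u)\}$. If $H\ge3$ and all widths are at least $H^2$, Corollary 1 gives

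$$
\min_D f_{\rm dec}(D)=n_z\tau+\min_{1\le K\le N}\{J_K+\tau\kappa(K)\}. \tag{9}
$$

This width condition does not involve $N$, $n_y$ or $n_z$. The collapse threshold is

$$
\tau_c=\max_{2\le K\le N}\frac{J_1-J_K}{\kappa(K)}. \tag{10}
$$

For $\tau>\tau_c$, the reconstructions of an optimal EAE all converge to the data mean. For $\tau<\tau_c$, its ensemble stays away from constant configurations.

At fixed temperature, Theorem 2 gives a sharper conclusion for every ReLU encoder and every admissible decoder:

$$
cR^{-2}\le p_{T,R}(z_1,\dots,z_N\text{ are not all equal})\le CR^{-2}. \tag{11}
$$

## 4 Examples

### 4.1 Encoders with three hidden layers

The MNIST and Frey Faces encoders of [1] have $H=3$, widths $256,128,128$, and $n_z=64$. Equation (9) applies to them and reads

$$
\min_D f_{\rm dec}(D)=64\tau+\min\{J_1,\ J_2+2\tau,\ 5\tau\}.
$$

The three branches reconstruct the mean, two prototypes, and every observation. The middle phase occupies $J_2/3<\tau<(J_1-J_2)/2$, so it exists exactly when $J_2<\frac35J_1$.

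### 4.2 A cascade on hierarchical data

The minimum in (9) has at most $H$ linear pieces as a function of $\tau$, and all can occur. Take $N\ge H$ points at positions $q,q^2,\dots,q^N$ on a line. For $K<N$,

$$
\tfrac14(1-q)^2q^{2K}\le J_K\le \frac{q^{2K}}{2(1-q^2)}.
$$

The lower bound holds because two of the first $K+1$ points share a center. For the upper bound, put centers at the first $K-1$ points and at $0$. For small $q$ and $K\le H-1$, the optimum at $\tau=q^{2K-1}$ therefore has exactly $K$ codes. Cooling resolves one cluster at a time, and then all remaining observations at once.

### 4.3 The threshold for heat death

In the setting of (8), fix a decoder. Let $L_j$ be the least loss among configurations on at most $j$ rays for $j=0,1,2$, and let $L_3$ be the unconstrained minimum. Then $f_{\rm dec}=\min_j\{L_j+j(H+1)\tau\}$. The ensemble concentrates at the zero configuration when

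$$
\tau>\max_{1\le j\le3}\frac{L_0-L_j}{j(H+1)},
$$

and away from it when the reverse strict inequality holds.

## 5 Discussion

The results support the view of [1] that parameter volume defines a structured latent prior. In deep ReLU encoders this prior favors few distinct codes. It favors a single code most of all, so in equilibrium an optimal EAE is informative only when $T\log R$ is small enough.

This does not contradict the experiments of [1], since a finite run explores a bounded region and need not equilibrate. Their CelebA model gives a generic face at high temperature and individual faces at low temperature. That resembles the transition in (9), although we do not analyze their convolutional model.

## 6 Conclusion

We replaced the first-cumulant free energy of an EAE by an exact limit and evaluated its entropy term for ReLU encoders. In deep encoders with biases, the optimal free energy is a $K$-means cost with a penalty set by depth. Collapse occurs above an explicit value of $T\log R$, and at every fixed temperature as the confinement is removed.

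## A Appendix

### A.1 Limiting free energy of the confined ensemble

We use three standard facts about semialgebraic sets [19].

- Bounded suprema over semialgebraic families are semialgebraic, by the Tarski–Seidenberg theorem.
- In a semialgebraic family of subsets of $[0,1]$, length is a semialgebraic function of the parameters, by cylindrical decomposition.
- A nonnegative semialgebraic function of $R$ is eventually zero or is asymptotic to $cR^{-q}$ with $q\in\mathbb Q$.

**Proposition 1 (Exact collective-variable free energy).** *Let $\theta(\phi)$ and $\mathbf z(\phi)$ be semialgebraic. The limits defining $\lambda(\theta,\mathbf u)$ exist. The function $\lambda$ is lower semicontinuous and takes finitely many values, each rational or infinite. If $R\to\infty$ and $T\log R\to\tau\in(0,\infty)$, then every bounded Borel set $B$ satisfies*

$$
\inf_{\overline B}f_\tau\le\liminf F_{T,R}(B)\le\limsup F_{T,R}(B)\le\inf_{B^\circ}f_\tau .
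$$

*For $\theta=\mathbf z$ this holds for all Borel sets. In particular, the decoder free energy tends to $\min(\mathcal L+\tau\lambda)$. If this minimum is finite, every neighborhood of the set of minimizers has Gibbs probability tending to one.*

*Proof.* Let $g(x,t)\in[0,1]$ be semialgebraic, with $t\in[0,1]$. Then

$$
g^*(x)=\sup_{0<s\le1}s\,\big|\{t:g(x,t)\ge s\}\big|
$$

is semialgebraic. The layer-cake formula gives

$$
g^*\le\int_0^1g\,dt\le\int_0^1\min(1,g^*/s)\,ds=\psi(g^*),\qquad \psi(w)=w\big(1+\log(1/w)\big),
$$

with $\psi(0)=0$. On $[0,1]$, the function $\psi$ is increasing and concave, and $\psi(w)\ge w$.

Write $X=(\theta,\mathbf z)$ and rescale the parameter cube to $[0,1]^{n_\phi}$. Starting from the indicator of $|X-x|<\delta$, apply the operation $g\mapsto g^*$ to one coordinate at a time. Jensen's inequality yields a semialgebraic function $w(R,x,\delta)$ with

$$
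w\le\mathbb P_R(|X-x|<\delta)\le\psi^{\circ n_\phi}(w)\le w\big(1+\log(1/w)\big)^{n_\phi}.
$$

Hence the inner limit in (4) exists. It equals the decay exponent $q(x,\delta)$ of $w$, taken to be infinite if $w$ is eventually zero.

The graph of $w$ is described by the signs of finitely many polynomials. For fixed $(x,\delta)$, the graph of $R\mapsto w$ has empty interior. It therefore lies in the zero set of the product of those polynomials that do not vanish identically in $(R,w)$. The degree of this product is bounded independently of $(x,\delta)$. If $w\sim cR^{-q}$, two of its monomials $R^iw^j$ must have the same order. This confines $q$ to a finite set of rationals.

Since $q(x,\delta)$ is monotone in $\delta$, it equals $\lambda(x)$ for small $\delta$. Every $x'$ in such a ball has $\lambda(x')\ge\lambda(x)$, which proves lower semicontinuity.

For the upper bound on $F_{T,R}(B)$, restrict (3) to a small ball around any $(\theta,\mathbf u)$ with $\theta\in B^\circ$, and use the continuity of $\mathcal L$.

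For the lower bound, fix $M,\eta>0$. The region $\mathcal L>M$ contributes at most $e^{-M/T}$ to the expectation. Cover the compact set $\overline B\times\{\mathcal L\le M\}$ by finitely many balls centered in it, each so small that its exponent is the value of $\lambda$ at its center and $\mathcal L$ varies on it by at most $\eta$. Summing their contributions gives

$$
\liminf F_{T,R}(B)\ge\min\Big\{M,\ \inf_{\overline B}f_\tau-\eta\Big\}.
$$

Let $M\to\infty$ and $\eta\to0$.

For $\theta=\mathbf z$, use instead $\overline B\cap\{\mathcal L\le M\}$, which is compact for every $B$. Finally, $\mathcal L+\tau\lambda$ has compact sublevel sets. Its infimum outside an open neighborhood of its minimizers therefore exceeds its minimum, which proves concentration. ∎

**Gaussian cutoffs.** The law $\mathcal N(0,R^2I)$ dominates $c\,\mathbb P_R$. It is dominated by $C(\log R)^{n_\phi}\mathbb P_{R\log R}$ outside a set of mass at most $Ce^{-(\log R)^2/2}$. It thus has the same exponents and limiting free energies.

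### A.2 Entropy of deep ReLU encoders

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1 (Negative moments).** *Let $0<s<1$. If $t$ is uniform on $[-R,R]$, then*

$$
\mathbb E|\alpha t+\alpha'|^{-s}\le(1-s)^{-1}(|\alpha|R)^{-s}. \tag{12}
$$

*If $p(\phi)$ is multi-affine of total degree $d$, and a monomial of degree $d$ has coefficient $\alpha\ne0$, then $\mathbb E_R|p|^{-s}\le(1-s)^{-d}(|\alpha|R^d)^{-s}$.*

*Proof.* The left side of (12) is largest at $\alpha'=0$, where equality holds. Apply (12) successively to the $d$ variables of the monomial. Each step replaces the polynomial by its partial derivative, and the last derivative is the constant $\alpha$. ∎

A unit is *active* at $y_n$ if its preactivation is positive. Recording which units are active at each observation divides parameter space into finitely many *cells*. On a cell, $h^l_{n,i}$ agrees with a polynomial, defined recursively as $\sum_{j}W^l_{ij}h^{l-1}_{n,j}+b^l_i$ for active units and as zero otherwise. These polynomials are multi-affine and, for $l\ge1$, have no constant term. We use the same symbols for them outside the cell.

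On a given cell, the *reset layer* $r(n)$ is the last hidden layer with no unit active at $y_n$. Put $r(n)=0$ if there is none.

**Lemma 2 (Reset layers and degrees).** *Fix a cell and $n\ne m$.*

*(a) If $r(n)=r(m)\ge1$, then $z_n=z_m$ on the cell.*

*(b) Suppose $r(n)<r(m)$ or $r(n)=r(m)=0$. For every unit $i$ of layer $H$ active at $y_n$, the polynomial $h^H_{n,i}-h^H_{m,i}$ has degree $H-r(n)$.*

*Proof.* In (a), both activation vectors vanish at the same layer, so they agree at all later layers.

For (b), first note that an active unit in layer $l>r(n)$ has $\deg h^l_{n,i}=l-r(n)$. This holds for $l=r(n)+1$. It then follows by induction, because each later layer has an active unit and the summands in the recursion carry distinct new variables. If $r(n)<r(m)$, then $h^H_{m,i}$ is zero or has smaller degree than $h^H_{n,i}$, and the claim follows.

If $r(n)=r(m)=0$, we show by induction that $h^l_{n,i}-h^l_{m,i}$ has degree $l$ whenever $i$ is active at $y_n$. This is already proved when $i$ is inactive at $y_m$. Otherwise the difference is

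$$
\sum_jW^l_{ij}\big(h^{l-1}_{n,j}-h^{l-1}_{m,j}\big).
$$

For $l=1$ it has degree one, since $y_n\ne y_m$. For $l>1$, apply the induction hypothesis to a unit $j$ active at $y_n$. ∎

**Theorem 1 (Entropy and the number of codes).** *For every ReLU encoder and every configuration, $\lambda(\mathbf u)\ge n_z+\kappa(K(\mathbf u))$. If $H\ge3$, the first hidden layer has width at least $N$, and the others have width at least $H$, then equality holds for every collinear $\mathbf u$.*

*Proof of the inequality.* Put $K=K(\mathbf u)$ and choose $K$ observations with distinct $u_n$, called representatives. For small $\delta$ and some constant $M$, the event $|\mathbf z-\mathbf u|<\delta$ implies $|z_1|_\infty\le M$ together with the following event $A$:

- the representatives have distinct values of $Vh^H_n$;
- $|V(h^H_n-h^H_m)|_\infty\le2M$ for all $n,m$;
- $|Vh^H_n|_\infty\le R+M$ for all $n$.

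The event $A$ does not involve the output bias $b$. Integrating over $b$ gives

$$
\mathbb P_R(|\mathbf z-\mathbf u|<\delta)\le(M/R)^{n_z}\,\mathbb P_R(A).
$$

This settles $K=1$. For $K\ge2$, it suffices to show that the part of $A$ in each cell has probability at most $CR^{-s\kappa(K)}$, for every fixed $s\in(0,1)$.

Fix a cell meeting $A$, and order the representatives by increasing reset layer. By Lemma 2(a), their nonzero reset layers are distinct. Let $n,m$ be the first two. They satisfy the hypothesis of Lemma 2(b), and $r(n)<H$. Choose a unit $i$ of layer $H$ active at $y_n$, and put

$$
p=h^H_{n,i}-h^H_{m,i},\qquad P=\sum_jV_{1j}\big(h^H_{n,j}-h^H_{m,j}\big).
$$

The polynomial $P$ is multi-affine of degree at least $2$, and $|P|\le2M$ on the part of $A$ in the cell. Lemma 1 and Markov's inequality settle $K=2$.

Now let $K\ge3$. Then $r(m)<H$, so some unit $i'$ of layer $H$ is active at $y_m$. Put

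$$
Q=\sum_jV_{2j}h^H_{m,j}.
$$

The polynomial $p$ does not involve the bias $b^H_{i'}$. This is clear if $i\ne i'$, and the bias cancels if $i=i'$. Apply (12) to $V_{1i}$ and $V_{2i'}$, then to $b^H_{i'}$, and finally apply Lemmas 1 and 2(b) to $p$:

$$
\mathbb E_R|PQ|^{-s}\le CR^{-2s}\,\mathbb E_R|p\,h^H_{m,i'}|^{-s}\le CR^{-3s}\,\mathbb E_R|p|^{-s}\le CR^{-s(H+3-r(n))}. \tag{13}
$$

There are two cases.

*Some representative has reset layer $H$.* Its last activation vector is zero, so $|Q|\le2M$ and $|PQ|\le C$ on the part of $A$ in the cell. Distinctness of the nonzero reset layers gives $r(n)\le\max(0,H-K+1)$. By (13), the probability is at most $CR^{-s\min(H+3,\,K+2)}$.

*No representative has reset layer $H$.* Now $r(n)\le\max(0,H-K)$, and $|PQ|\le CR$ on the part of $A$ in the cell. By (13), the probability is at most $CR^{-s\min(H+2,\,K+2)}$.

Both bounds are at most $CR^{-s\kappa(K)}$. ∎

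**Conventions for constructions.** Replacing $R$ by $CR$ does not change (4), so a construction may use any parameters of size $O(R)$. We choose parameters in sequence. A parameter *costs* $a$ if it may range over an interval of length at least $cR^{1-a}$, possibly depending on earlier choices. If, for every $\delta$, a construction of total cost $a$ forces $|\mathbf z-\mathbf u|<\delta$ for large $R$, then $\lambda(\mathbf u)\le a$.

We write $x\approx R^j\xi$ for $|R^{-j}x-\xi|=O(\eta)$, where $\eta>0$ is fixed and small in terms of $\delta$. Imposing this on a scalar parameter costs $1-j$. Units in layers $l\ge2$ that are not mentioned are switched off, at no cost, by negative incoming weights and biases.

Call a family of vectors $\alpha\in\mathbb R^N$ *available* if, for one choice of the first layer, each has the form $\alpha_n=w\cdot h^1_n$. Multiply these parameters by $R$ and allow perturbations of size $\eta R$. This produces second-layer units with preactivations $\approx R^2\alpha_n$ at no cost, since their biases contribute only $O(R)$.

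*Proof of equality.* If the first width is at least $N$, all vectors are available. Indeed, project the data injectively onto a line and place a ReLU threshold just below each projected point. The resulting activation matrix is triangular and invertible, as in [20].

For $K=1$, switch off layer $H$ and take $b\approx u_1$, at cost $n_z$. Otherwise write $u_n=u_0+t_ne$ with $e\ne0$. We use Construction A when $K\ge H$ and Construction B when $2\le K\le H-1$.

*Construction A, of cost $n_z+H+2$.* Choose $u_0$ so that all $t_n>0$. We need only that $(t_n)$ is available.

Use one unit in each of layers $2,\dots,H$. In layer 2 its value is $\approx R^2t_n$. Weights $\approx R$ pass this forward, giving $\approx R^{H-1}t_n$ in layer $H-1$. In layer $H$, take a weight $\approx R^{-H}$, at cost $H+1$, and a bias $\gamma\in[0,1]$, at cost $1$. Take the outgoing column $v\approx Re$, at no cost. Finally choose $b$ with $b+\gamma v\approx u_0$, at cost $n_z$. Then $z_n\approx u_0+t_ne$.

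*Construction B, of cost $n_z+\kappa(K)$.* Choose $u_0$ so that the distinct values of $t_n$ are $0=t^{(1)}<\dots<t^{(K)}$, and let $B_1,\dots,B_K$ be the corresponding classes. We need only an available family containing, for each $a$, a vector positive on $B_a$ and negative elsewhere.

Class $B_a$ will be reset at layer $l_a=H+1-a\ge2$. We use a *marker* for class $a$ in each layer $2\le l<l_a$, and one *carrier* in each layer $l_K<l\le H$. This needs at most $K$ units per layer.

- The markers in layer 2 are given by the available vectors.
- Each later marker has weight $\approx R$ from the preceding marker of its class. Its other incoming weights and its bias are negative.
- Each carrier has weights $\approx-R$ from all markers in the preceding layer. Its bias is positive, as is its weight from the preceding carrier if there is one.

By induction on $l$, for large $R$ the following holds on $B_a$. For $2\le l<l_a$, only marker $a$ is active, and its value has order $R^l$. In layer $l_a$, no unit is active. For $l>l_a$, only the carrier is active, and in layer $l_a+1$ its value is its bias.

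It remains to choose the positive carrier parameters. Take the bias in layer $H$ to be $\approx R^{-1}t^{(2)}$, at cost $2$. If $K\ge3$, also take

- the bias in layer $l_a+1$ to be $\approx R(t^{(a)}-t^{(a-1)})$ for $3\le a\le K$, at no cost;
- the carrier-to-carrier weight into layer $H$ to be $\approx R^{-2}$, at cost $3$;
- the other $K-3$ carrier-to-carrier weights to be $\approx1$, at cost $1$ each.

On $B_a$ with $a\ge3$, the carrier in layer $H-1$ is $\approx R(t^{(a)}-t^{(2)})$. Hence the carrier in layer $H$ is $\approx R^{-1}t^{(a)}$ on every $B_a$. With outgoing column $\approx Re$ and $b\approx u_0$, we get $\mathbf z\approx\mathbf u$. The total cost is $n_z+2$ for $K=2$, and $n_z+K+2$ for $K\ge3$. ∎

### A.3 Optimal decoder free energy

**Corollary 1 (Penalized $K$-means).** *Let the loss be squared error, let $H\ge3$, and let all widths be at least $H^2$. Then (9) holds for every $\tau>0$. The minimum is attained by a ReLU decoder with one hidden layer of at most $N+2n_z$ units. For any minimizing decoder and any minimizer $\mathbf u$ of $\mathcal L+\tau\lambda$, the number $K(\mathbf u)$ minimizes $J_K+\tau\kappa(K)$, and $\mathcal L(\mathbf u)=J_{K(\mathbf u)}$.*

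*Proof.* A configuration with $K$ codes has at most $K$ distinct reconstructions. Thus Theorem 1 gives, for every decoder,

$$
\mathcal L(\mathbf u)+\tau\lambda(\mathbf u)\ge J_{K(\mathbf u)}+\tau\big(n_z+\kappa(K(\mathbf u))\big). \tag{14}
$$

For each $K$ we now find a decoder with $f_{\rm dec}\le J_K+\tau(n_z+\kappa(K))$. We use codes $u_n=(t_n,0,\dots,0)$.

If $K\ge H$, let $t_n$ be an affine function of $y_n$ that is positive and injective on the data. One first-layer unit makes $(t_n)$ available. Construction A gives $\lambda(\mathbf u)\le n_z+H+2=n_z+\kappa(K)$. Prescribe $D(u_n)=y_n$, so that the loss is zero.

If $K\le H-1$, take optimal centers $\mu_a$ and assign each observation to the nearest center of smallest index. Discard empty classes, leaving $K'\le K$ classes $B_a$. For $a<a'$, the affine function $|y-\mu_a|^2-|y-\mu_{a'}|^2$ is nonpositive on $B_a$ and positive on $B_{a'}$. After a small shift, we obtain for every ordered pair $a\ne a'$ an affine function $g_{aa'}$ that is negative on $B_a$ and positive on $B_{a'}$.

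For large $C$, the function $1-C\sum_{a'\ne a}\sigma(g_{aa'})$ is positive on $B_a$ and negative on the other classes. These functions use $K'(K'-1)+1\le H^2$ first-layer units. Put $t_n=a$ on $B_a$. Construction B, or the constant construction if $K'=1$, gives $\lambda(\mathbf u)\le n_z+\kappa(K')\le n_z+\kappa(K)$. Prescribe $D(u_n)=\mu_a$ on $B_a$, so that the loss is $J_K$.

In both cases the prescribed values are realized by $D(z)=G(z^{(1)})+|z|_1e'$. Here $z^{(1)}$ is the first coordinate, $e'$ is a fixed unit vector, and $G$ is a bounded piecewise linear interpolant with at most $N$ knots. This decoder uses at most $N+2n_z$ ReLU units. It is admissible because $|D(z)|\ge|z|_1-C$.

This proves (9). At a joint minimizer, (14) must be an equality and its right side must be minimal, which gives the last assertion. ∎

The value $K=1$ is the unique minimizer exactly when $\tau>\tau_c$, and it is not a minimizer when $\tau<\tau_c$. With the concentration in Proposition 1, this proves the statements following (10).

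### A.4 Collapse at fixed temperature

**Theorem 2 (Rate of collapse).** *Fix a ReLU encoder architecture, an admissible decoder and $T>0$. Then (11) holds for all large $R$. Moreover, the law of $z_1$ under $p_{T,R}$ converges in total variation to the law with density proportional to $e^{-\mathcal L(z,\dots,z)/T}$.*

*Proof.* Let $E$ be the event that all codes are equal. It does not involve $b$.

*Upper bound off $E$.* Let $M\ge1$. On a cell where $h^H_n-h^H_1$ is not the zero polynomial, choose a nonzero coordinate $p$, with index $i$. Integrating over $V_{1i}$ and $V_{2i}$ shows that the event $|V(h^H_n-h^H_1)|_\infty\le2M$, within this cell, has probability at most

$$
\mathbb E_R\min\Big\{1,\Big(\frac{2M}{R|p|}\Big)^2\Big\}.
$$

If $\deg p=1$, then $p$ has density at most $C/R$, and the expectation is at most $CMR^{-2}$. If $\deg p\ge2$, use $\min(1,x^2)\le x^{2/3}$ and Lemma 1 to get the same bound. Summing over cells and $n$, and integrating over $b$, gives

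$$
\mathbb P_R(E^c,\ |\mathbf z|_\infty\le M)\le CM^{n_z+1}R^{-n_z-2},
$$

with $C$ independent of $M$. Sum over dyadic $M$ and use the growth of $\mathcal L$. This yields $\mathbb E_R[e^{-\mathcal L/T};E^c]\le CR^{-n_z-2}$.

*Lower bound off $E$.* Relabel the data so that $y_1$ is a vertex of their convex hull. Choose an affine function $g$ that is positive at $y_1$ and negative at the other observations. Note that a first-layer unit is inactive on all data with probability at least $c$, as happens when its bias is below $-R/2$ and its weights are small multiples of $R$.

Suppose $H\ge2$. With probability at least $c$, each of layers $1,\dots,H-1$ has one unit active exactly at $y_1$, with value at least $cR$, and no other active unit. To obtain this, start near a small multiple of $Rg$ and continue with weights in $[R/2,R]$ and negative biases. Give one unit of layer $H$ a weight below $-R/2$ from this chain and a bias in $[1/R,2/R]$.

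If $H=1$, give one unit weights near a small multiple of $R\nabla g$. Choose its bias so that its preactivation at $y_1$ lies in $[1/R,2/R]$. It is then inactive at the other observations.

In either case, switch off the remaining units and take $|b|_\infty\le1$. This event has probability at least $cR^{-n_z-2}$. On it, $|\mathbf z|_\infty\le3$ and the codes are almost surely not all equal. Hence $\mathbb E_R[e^{-\mathcal L/T};E^c]\ge cR^{-n_z-2}$.

*The contribution of $E$.* Put $x=Vh^H_1$. Integrating over $b$ gives

$$
(2R)^{n_z}\,\mathbb E_R[e^{-\mathcal L/T};E,\ z_1\in dz]=e^{-\mathcal L(z,\dots,z)/T}\pi_R(z)\,dz,
$$

where $\pi_R(z)=\mathbb P_R(E,\ |z-x|_\infty\le R)$. Switching off layer $H$ shows that $\pi_R(0)\ge c$. Also,

$$
|\pi_R(z)-\pi_R(0)|\le\sum_i\mathbb P_R\big(\big||x_i|-R\big|\le|z|_\infty\big).
$$

On each cell, $x_i$ is zero or is multi-affine of degree at least two. Lemma 1, applied to $x_i\pm R$, shows that the right side tends to zero for fixed $z$.

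By dominated convergence, $e^{-\mathcal L(z,\dots,z)/T}\pi_R(z)/\pi_R(0)$ converges in $L^1$ to $e^{-\mathcal L(z,\dots,z)/T}$. Thus $E$ has weight of order $R^{-n_z}$, while $E^c$ has weight of order $R^{-n_z-2}$. Both claims follow. ∎

**Failure of the first-cumulant approximation.** Take $\theta=z_1$ and a ball $B$, so that $\mathbb P_R(z_1\in B)\le CR^{-n_z}$. With probability at least $c$, a chain as above that separates $y_2$ from $y_1$ gives $h^H_1=0$ and $|Vh^H_2|\ge cR^2$. Independently, $b\in B$ with probability at least $cR^{-n_z}$. The mean loss given $z_1\in B$ therefore grows at least as a positive power of $R$. Yet $F_{T,R}(B)$ stays bounded as $T\log R\to\tau$, because constant configurations have exponent $n_z$.

### A.5 Closed forms for all latent configurations

**Theorem 3 (One hidden layer).** *Let $H=1$, let the width be at least $n_z^2$, and let the data be affinely independent. Then (7) holds for every $\mathbf u$.*

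*Proof.* Let $\chi$ be the minimum in (7), and put $\varepsilon=R^{-2}$. Let $v_j$ be the columns of $V/R$, and let $g_{jn}$ be the preactivations divided by $R$. By affine independence, $(g_{jn})$ has a bounded density with bounded support. For an upper bound on probabilities, we may therefore treat its entries as independent and uniform on $[-C,C]$, losing a constant factor.

Put $x_n=\sum_jv_j\sigma(g_{jn})=\varepsilon(z_n-b)$. Rank is lower semicontinuous. So for small $\delta$, the event $|\mathbf z-\mathbf u|<\delta$ implies the event $A$ that $|x_n-x_m|\le C\varepsilon$ for all $n,m$ and $\dim\mathbf x_I\ge\dim\mathbf u_I$ for all $I$. Integration over $b$ contributes a factor $CR^{-n_z}$.

Condition on $V$ and fix an activation pattern compatible with $A$. Define $\alpha_j\in[0,1]$ by $\varepsilon^{\alpha_j}=\max(|v_j|_\infty,\varepsilon)$. Let $a_n$ be the least $\alpha_j$ among units active at $y_n$, with $a_n=1$ if there are none. Let $n_*$ maximize $a_n$.

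Given $x_{n_*}$, the constraint on $x_n$ with $n\ne n_*$ has probability at most $C\varepsilon^{1-a_n}$. This is trivial if $a_n=1$. Otherwise the constraint confines one $g_{jn}$ to an interval of that length. By independence, the pattern contributes at most $C\varepsilon^{\Sigma}$, where

$$
\Sigma=\sum_{n\ne n_*}(1-a_n)=\int_0^1(N-|I_t|)\,dt,\qquad I_t=\{n_*\}\cup\{n:a_n>t\}.
$$

Either $I_t=\{n_*\}$, or its members activate only units with $\alpha_j>t$. In both cases $\dim\mathbf u_{I_t}\le\dim\mathbf x_{I_t}\le\#\{j:\alpha_j>t\}$. The definition of $\chi$ then gives $\Sigma\ge\chi-n_z\sum_j\alpha_j$.

The $\alpha_j$ are independent, and direct integration gives $\mathbb E\,\varepsilon^{-n_z\alpha_j}=1+n_z\log(1/\varepsilon)$. Summing over patterns gives $\mathbb P_R(A)\le\varepsilon^{\chi-o(1)}$, so $\lambda(\mathbf u)\ge n_z+2\chi$.

Conversely, take an optimal $I$ and put $d=\dim\mathbf u_I$. We can write

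$$
u_n=u_0+\sum_{j\le d}t_{jn}e_j+\mathbf 1_{n\notin I}f_n,\qquad t_{jn}>0.
$$

By affine independence, the $N$ preactivations of a unit are part of a fixed linear coordinate system for its incoming parameters. We may thus treat them as parameters.

For each $j\le d$, use a unit with preactivations $\approx Rt_{jn}$ and outgoing column $\approx R^{-1}e_j$, at cost $2n_z$. For each $n\notin I$, use a unit with outgoing column $\approx Rf_n$ and preactivation $\approx R^{-1}$ at $y_n$ and $\approx-R$ elsewhere, at cost $2$. Give all other units preactivations $\approx-R$, and take $b\approx u_0$. This uses $d+N-|I|\le\chi\le n_z^2$ units and costs $n_z+2\chi$. ∎

**Theorem 4 (Deep encoders without biases).** *Remove all biases from (1). Let $H\ge5$, let all widths be at least $N$, and let the data be pairwise linearly independent. Then (8) holds for every $\mathbf u$.*

*Proof.* Divide all weights by $R$. By homogeneity, the output is then $\varepsilon\mathbf z$, with $\varepsilon=R^{-H-1}$.

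*Lower bound on $\lambda$.* Write $|x\wedge x'|$ for the area spanned by two vectors. For a row $w$ uniform on a fixed cube and $0<s<1$,

$$
\mathbb E|w\cdot x|^{-s}\le C|x|^{-s},\qquad \mathbb E|(w\cdot x)(w\cdot x')|^{-s}\le C|x\wedge x'|^{-s}. \tag{15}
$$

To see this, choose orthonormal coordinates with $x$ on the first axis and $x'$ in the span of the first two. Dominate the law of $w$ by a multiple of the uniform law on a larger cube in these coordinates. Then apply (12), integrating the second coordinate before the first.

Define

$$
\Phi_1=|x_1|,\qquad\Phi_2=|x_1\wedge x_2|,\qquad\Phi_3=\min_{\{a,a',a''\}=\{1,2,3\}}|x_a\wedge x_{a'}|\,|x_{a''}|.
$$

Consider one layer, $h_a=\sigma(Wx_a)$ or $h_a=Wx_a$. In the linear case, regard all units as active. We claim that for $q=1,2,3$ and $\Phi_q(x)>0$,

$$
\mathbb E\big[\Phi_q(h)^{-s};\ \Phi_q(h)>0\big]\le C\,\Phi_q(x)^{-s}. \tag{16}
$$

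It suffices to treat one activation pattern on which $\Phi_q(h)$ is not identically zero. The case $q=1$ follows from (15).

For $q\ge2$, there are distinct units $i$ and $j$ active at $x_1$ and $x_2$ respectively. The corresponding minor of $(h_1,h_2)$, whose absolute value is at most $|h_1\wedge h_2|$, is

$$
(w_i\cdot x_1)(w_j\cdot x_2)\qquad\text{or}\qquad(w_i\cdot x_1)(w_j\cdot x_2)-(w_j\cdot x_1)(w_i\cdot x_2).
$$

Integrate its absolute value, raised to the power $-s$, over $w_j$. By (15), the result is at most

$$
C\big(|x_2|\,|w_i\cdot x_1|\big)^{-s}\qquad\text{or}\qquad C\big(|x_1\wedge x_2|\,|w_i\cdot e|\big)^{-s}, \tag{17}
$$

respectively, for any unit vector $e$ in the span of $x_1,x_2$. The second bound uses $|(w_i\cdot x_1)x_2-(w_i\cdot x_2)x_1|\ge|x_1\wedge x_2|\,|w_i\cdot e|$. Integrating over $w_i$ proves the case $q=2$.

For $q=3$, choose a unit $k$ active at $x_3$, so that $|h_3|\ge|w_k\cdot x_3|$. Exchanging $(x_1,i)$ with $(x_2,j)$ if necessary, assume $k\ne j$. Choose $e$ orthogonal to $x_3$. Multiply (17) by $|w_k\cdot x_3|^{-s}$ and integrate, using the first estimate in (15) if $k\ne i$ and the second if $k=i$. The two alternatives in (17) give at most

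$$
C\big(|x_2|\,|x_1\wedge x_3|\big)^{-s}\qquad\text{and}\qquad C\big(|x_1\wedge x_2|\,|x_3|\big)^{-s}.
$$

Both are at most $C\Phi_3(x)^{-s}$. Summing over the three choices of output pair proves (16).

Now put $q=\min(\rho(\mathbf u),3)$, and assume $q\ge1$ since the bound is otherwise trivial. Choose $q$ observations whose codes lie on distinct rays. They remain on distinct rays when $|\mathbf z-\mathbf u|<\delta$ and $\delta$ is small. By positive homogeneity, their activations in every hidden layer are then nonzero and on distinct rays. Since activations are nonnegative, $\Phi_q>0$ in every hidden layer.

At the output, $\Phi_q>0$ almost surely because $n_z\ge2$, and $\Phi_q\le C\varepsilon^q$. Iterating (16) and applying Markov's inequality bounds the probability by $C\varepsilon^{qs}$. Letting $s\uparrow1$ gives $\lambda(\mathbf u)\ge(H+1)q$.

*Upper bound on $\lambda$.* For pairwise linearly independent $x_1,\dots,x_N$, the functions $w\mapsto\sigma(w\cdot x_n)$ are linearly independent, since they are nonsmooth on distinct hyperplanes. Hence $N$ hidden units followed by a linear map can send the $x_n$ to arbitrary targets. As before, we may use any bounded normalized weights, and we switch off unused units in layers $l\ge2$.

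If $\rho=0$, switch off the last hidden layer.

If $\rho\in\{1,2\}$, let $e_a$ generate the occupied rays. Use the first two layers to give unit $a$ a preactivation $\approx t_n$ when $u_n=t_ne_a$ with $t_n>0$, and $\approx-1$ otherwise. Pass each unit forward along its own chain, with negative weights between chains. In each chain, take one weight in $\varepsilon[1-\eta,1]$, the others $\approx1$, and the output column $\approx e_a$. This set has volume at least $c\varepsilon^\rho$.

For general $\mathbf u$, use the first two layers to produce the two-dimensional activations $x_n\approx(1,n)$. In layer 3, take a $2\times2$ matrix $A$ with $A_{11},A_{12},A_{21}\in[1,2]$ and $\det A\in[\varepsilon,2\varepsilon]$. These matrices have positive bounded entries and volume at least $c\varepsilon$.

In layer 4, take $A'=\varepsilon GA^{-1}$ with $G$ within $\eta$ of the identity. Given $A$, these matrices are bounded and have volume at least $c\varepsilon^4(\det A)^{-2}\ge c\varepsilon^2$. This is the codimension-three degeneration of a product of two $2\times2$ matrices, familiar from reduced-rank regression [11].

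The activations in layer 4 are $\varepsilon Gx_n$, which have positive entries. Pass them forward with matrices close to the identity. Use layer $H$ and the output layer to interpolate $(1,n)\mapsto u_n$, allowing perturbations of size $\eta$. The total volume is at least $c\varepsilon^3$, so $\lambda(\mathbf u)\le3(H+1)$. ∎

### A.6 Limitations and Future Work

For deep encoders with biases, we have only the lower bound (6) on configurations that are not collinear. This suffices for the optimum over decoders, but a formula for every fixed decoder remains open. For decoder classes too small to interpolate the data, the right side of (9) is in general only a lower bound.

All results concern equilibrium under an isotropic cutoff, with the data, architecture and decoder fixed as $R\to\infty$. We do not track how the constants depend on width or sample size, so the asymptotic regime may require very large $R$. The free-energy statements exclude decoders whose loss stays bounded along an unbounded set of codes. Theorems 1, 3 and 4 do not involve the decoder. Relating $R$ to the running time of an unconfined sampler would connect these thresholds to practical training.
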